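# Drift of the central path along the optimal set in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a semidefinite program with strictly feasible primal and dual, Sporre and Forsgren describe the limit of the central path by an analytic center problem with a correction term. The correction is the limit of a matrix $M(\mu)$ evaluated along the path. We determine how slowly the correction and the path can converge when the path approaches the optimal set quickly. If the distance to the primal-dual optimal set is $o(\mu^{1/3})$, both converge at the rate $O(\mu^{1/2})$. If the distance is only $O(\mu^{1/3})$, the worst convergence exponent is exactly $\frac43\,2^{-d}$, where $d\ge2$ is the rank defect in strict complementarity. More generally, we find all rational pairs of primal and dual decay exponents in $(0,\frac12]$ that guarantee a convergence exponent independent of the dimension. The drift can also be large. We construct problems of order $n$ whose path, for $\mu\le1$, is within $2n^6\mu^{1/3}$ of an optimal segment, stays near one end until $\mu=2^{-2^{\Omega(n)}}$, and converges to a point near the other end.

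**Key words.** Semidefinite programming, central path, analytic center, rate of convergence, error bound.

**AMS subject classifications.** 90C22, 90C51.

## 1. Introduction

Let $C,A^{(1)},\dots,A^{(m)}$ be symmetric $n\times n$ matrices and let $b\in\mathbb R^m$. Our subject is the semidefinite program

$$\text{minimize }\langle C,X\rangle\quad\text{subject to}\quad\langle A^{(i)},X\rangle=b_i\ \ (i=1,\dots,m),\quad X\succeq0,\tag{1.1}$$

together with its dual

$$\text{maximize }b^Ty\quad\text{subject to}\quad \textstyle\sum_iy_iA^{(i)}+S=C,\quad S\succeq0.\tag{1.2}$$

Two assumptions are in force in all statements.

**Assumption 1.** *No nontrivial linear combination of the $A^{(i)}$ vanishes.*

**Assumption 2.** *Problems (1.1) and (1.2) have feasible points with $X\succ0$ and $S\succ0$.*

For each $\mu>0$, exactly one feasible pair satisfies $X(\mu)S(\mu)=\mu I$. These pairs form the central path, which tends to an optimal pair $(\bar X,\bar S)$ as $\mu\to0^+$; see Halická, de Klerk and Roos [8]. In a suitable orthonormal basis,

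$$\bar X=\operatorname{diag}(\bar X_{11},0,0),\qquad\bar S=\operatorname{diag}(0,0,\bar S_{33}),\qquad\bar X_{11},\bar S_{33}\succ0.\tag{1.3}$$

We partition all matrices accordingly and call the order $d$ of the middle block the *defect*. Strict complementarity is the case $d=0$.

If $d=0$, then $\bar X$ is the analytic center of the optimal set; see Luo, Sturm and Zhang [10]. If $d>0$, this may fail [8], although $\bar X$ is still the analytic center of a certain subset [9]. Sporre and Forsgren [13] account for the displacement by a matrix which, by the block inversion formula, can be written

$$M(\mu)=X_{11}(\mu)S_{11}(\mu)X_{11}(\mu)/\mu-X_{11}(\mu).\tag{1.4}$$

They prove that $M(\mu)$ is bounded and that, for any accumulation point $M_0$, the matrix $\bar X_{11}$ solves

$$\underset{U\succ0}{\text{minimize}}\ -\ln\det U+\langle M_0,U^{-1}\rangle\quad\text{subject to}\quad\langle A^{(i)}_{11},U\rangle=b_i\ \ (i=1,\dots,m).\tag{1.5}$$

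They ask whether $M(\mu)$ converges. It does, for the routine reason that a bounded semialgebraic function has a limit. Since $M_0$ has to be read off the path, the next improvement to hope for is a rate. Once the path is close to the optimal set, is it close to its limit, and is $M(\mu)$ close to $M_0$? With $\mathcal P^*$ and $\mathcal D^*$ denoting the sets of optimal $X$ and $S$, we therefore compare

$$\begin{aligned}e_{\rm set}(\mu)&=\operatorname{dist}(X(\mu),\mathcal P^*)+\operatorname{dist}(S(\mu),\mathcal D^*),\\ e_{\rm lim}(\mu)&=\|X(\mu)-\bar X\|+\|S(\mu)-\bar S\|+\|M(\mu)-M_0\|.\end{aligned}$$

Let $\mathcal C(\alpha,\beta)$ be the class of problems with $X_{22}(\mu)=O(\mu^\alpha)$ and $S_{22}(\mu)=O(\mu^\beta)$. The path is known to converge at the rate $O(\mu)$ when $d=0$ [7, 10]. The closest earlier result is that of da Cruz Neto, Ferreira and Monteiro [4], who obtain the rate $O(\mu^{1/2})$ on $\mathcal C(\frac12,\frac12)$. For general problems, Basu and Mohammad-Nezhad prove a convergence exponent $2^{-O(m+n^2)}$ [2] and analyticity in a root of $\mu$ [3]; see [11] for weighted paths. Slow convergence has been linked to large singularity degree by Sturm [15] and by Sremac, Woerdeman and Wolkowicz [14]. In the slow examples known to us, it is already $e_{\rm set}$ that decays slowly.

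We exhibit a different cause of slowness: the correction keeps changing and moves the path along the optimal set. For rational $\alpha,\beta\in(0,\frac12]$, we prove that $e_{\rm lim}$ has a positive convergence exponent valid on all of $\mathcal C(\alpha,\beta)$ if and only if

$$\min\{\alpha,\beta\}>\tfrac14\qquad\text{and}\qquad\alpha+\beta+\max\{\alpha,\beta\}>1.\tag{1.6}$$

Under (1.6), the rate $O(\mu^{1/2})$ holds. Otherwise, the worst exponent for large defect $d$ is of order $2^{-d}$. For $d\ge2$, it equals $\frac43\,2^{-d}$ on $\mathcal C(\frac13,\frac13)$, and it equals $2^{-d}$ when $\min\{\alpha,\beta\}\le\frac14$. The latter value occurs with primal and dual singularity degrees at most two and three.

Section 2 derives the upper bounds, and Section 3 constructs the matching examples. Section 4 shows that the threshold $\frac13$ persists when the constants are controlled, and that the drift can then cover almost the whole optimal set. Section 5 contains closing remarks.

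### 1.1. Notation

We use the trace inner product and the Frobenius norm. The symbols $O$, $o$ and $\Theta$, applied to functions of $\mu$, refer to $\mu\to0^+$ for a fixed problem. Let $L$ be the orthogonal complement of the span of the $A^{(i)}$.

For feasible $X'$ and $S'$, we have $X(\mu)-X'\in L$ and $S(\mu)-S'\in L^\perp$. This gives the standard identity

$$\langle X',S(\mu)\rangle+\langle X(\mu),S'\rangle=n\mu+\langle X',S'\rangle.\tag{1.7}$$

Since $S(\mu)=\mu X(\mu)^{-1}$, a bound $\langle X',S(\mu)\rangle\le\kappa\mu$ implies $X'\preceq\kappa X(\mu)$. In particular, every optimal pair satisfies

$$X^*\preceq n\bar X,\qquad S^*\preceq n\bar S.\tag{1.8}$$

Hence $\|X_{22}(\mu)\|+\|S_{22}(\mu)\|\le e_{\rm set}(\mu)$.

Borrowing a term from Reznick [12], we call a finite set $F$ with $\{0,1\}\subseteq F\subset[0,1]$ *mediated* if each element of $F\cap(0,1)$ is the midpoint of two distinct elements of $F$. The elements of $F\cap(0,1)$ are called *interior*.

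### 1.2. An illustrative example

Consider minimizing $x_4$ subject to $1-x_0\ge0$ and

$$\begin{pmatrix}x_0&0&0&x_1+x_2&z_0\\0&x_1&0&x_2&x_3\\0&0&x_2&0&z_2\\x_1+x_2&x_2&0&x_3&z_3\\z_0&x_3&z_2&z_3&x_4\end{pmatrix}\succeq0.$$

The optimal set is the segment $0\le x_0\le1$, with all other variables zero. Lemma 3.2 will show that $x_1,x_2,x_3$ have the orders $\mu^{1/3},\mu^{1/2},\mu^{2/3}$ on the path, and that $e_{\rm set}=O(\mu^{1/3})$. Nevertheless,

$$x_0(\mu)-\tfrac57=\Theta(\mu^{1/6}),\qquad\|M(\mu)-\operatorname{diag}(0,\tfrac{15}{14})\|=\Theta(\mu^{1/6}).$$

The reason is that the correction depends on the ratio $x_2/x_1$, which decays more slowly than either variable.

## 2. Derivation of bounds on the rate of convergence

We scale the path so that it has a nonsingular limit and then apply the implicit function theorem. This is the approach taken in [4, 7] for special scalings. Our first task is to find a scaling for an arbitrary problem.

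We use the fact that a semialgebraic function of $\mu$ is either zero for all small $\mu$ or equal to $c\mu^a(1+o(1))$ with $c\ne0$ and $a$ rational; see, e.g., [3, Section 4.1].

**Lemma 2.1.** *The basis in (1.3) can be chosen so that, for some rationals $0\le a_1\le\dots\le a_n\le1$ and $D=\operatorname{diag}(\mu^{a_i/2})$, the matrix $D^{-1}X(\mu)D^{-1}$ has a positive definite limit $V$. Exactly $d$ of the exponents $a_i$ lie in $(0,1)$. The problem belongs to $\mathcal C(\alpha,\beta)$ if and only if these $d$ exponents lie in $[\alpha,1-\beta]$.*

**Proof.** For $v\neq0$, define the rational $a(v)$ by $v^TX(\mu)v=\Theta(\mu^{a(v)})$. Since $X(\mu)$ and $\mu X(\mu)^{-1}$ are bounded, $0\le a(v)\le1$. By the triangle inequality for the norm defined by $X(\mu)$, the sets $\{v:a(v)\ge a\}\cup\{0\}$ are nested subspaces. Choose an orthonormal basis such that each of them is spanned by basis vectors, and let $a_1\le\dots\le a_n$ be the values of $a(\cdot)$ on this basis.

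The entries of $D^{-1}X(\mu)D^{-1}$ are bounded and semialgebraic, so this matrix has a limit $V\succeq0$. Let $T=\operatorname{diag}(2^{-a_i})$. An eigenvector $v$ of $T$ is supported on indices with a common exponent, and $a(v)$ equals that exponent. Hence $v^TVv>0$.

Applying (1.7) to the central pair at $\mu/4$ gives $X(\mu/4)\preceq2nX(\mu)$, and in the limit $TVT\preceq2nV$. Thus $\ker V$ is invariant under $T$. It contains no eigenvector of $T$, so $V\succ0$.

We now have $X(\mu)=D(V+o(1))D$ and $S(\mu)=\mu D^{-1}(V^{-1}+o(1))D^{-1}$. Therefore the index sets $\{a_i=0\}$, $\{0<a_i<1\}$ and $\{a_i=1\}$ give the partition (1.3). The $i$th diagonal entries of $X(\mu)$ and $S(\mu)$ are $\Theta(\mu^{a_i})$ and $\Theta(\mu^{1-a_i})$, which proves the last assertion. ∎

The exponents control the rate, and they cannot be arbitrary.

**Lemma 2.2.** *If $\rho$ is a common denominator of the exponents in Lemma 2.1, then $e_{\rm lim}(\mu)=O(\mu^{1/\rho})$. Moreover, $F=\{0,1,a_1,\dots,a_n\}$ is mediated.*

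**Proof.** Put $\mu=t^{2\rho}$ and $D_t=\operatorname{diag}(t^{\rho a_i})$. Give position $(i,j)$ the integer weight $\rho(a_i+a_j)$, and let $Y_{[w]}$ be the part of $Y$ of weight $w$. Then $D_tYD_t=\sum_wt^wY_{[w]}$.

By Gaussian elimination, $L^\perp$ has a basis $\{A_k\}$ whose nonzero parts of lowest weight are linearly independent. Similarly, $L$ has a basis $\{B_l\}$ whose nonzero parts of highest weight are linearly independent. Call these weights $w_k$ and $w'_l$. The matrices

$$A_k(t)=t^{-w_k}D_tA_kD_t,\qquad B_l(t)=t^{w'_l}D_t^{-1}B_lD_t^{-1}$$

are polynomials in $t$, and their values at $0$ are the parts just described. We have $\langle A_k(t),B_l(t)\rangle=0$ identically. By counting dimensions, $\mathcal A=\operatorname{span}\{A_k(0)\}$ and $\mathcal B=\operatorname{span}\{B_l(0)\}$ are orthogonal complements.

Let $t\ne0$ have either sign, and let $Z\succ0$. Note that $D_t\bar XD_t=\bar X$ and $D_t\bar SD_t=\mu\bar S$. Hence $(D_tZD_t,\ \mu D_t^{-1}Z^{-1}D_t^{-1})$ is the central pair at $\mu$ if and only if

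$$\langle A_k(t),Z-\bar X\rangle=0,\qquad\langle B_l(t),Z^{-1}-\bar S\rangle=0\qquad\text{for all }k,l.\tag{2.1}$$

By continuity, $(t,Z)=(0,V)$ solves this square system. A matrix $\Delta$ in the kernel of the derivative with respect to $Z$ at this point satisfies $\Delta\in\mathcal B$ and $V^{-1}\Delta V^{-1}\in\mathcal A$. Then $\langle\Delta,V^{-1}\Delta V^{-1}\rangle=0$, so $\Delta=0$. Thus (2.1) has an analytic solution $Z(t)\succ0$ near $t=0$.

Since $D_t$ and $t^\rho D_t^{-1}$ are polynomials, $X$, $S$ and $M=Z_{11}(Z^{-1})_{11}Z_{11}-Z_{11}$ are analytic in $t$. They depend only on $\mu=t^{2\rho}$, so they are even. This gives $e_{\rm lim}=O(t^2)=O(\mu^{1/\rho})$.

For the second assertion, (2.1) gives $V-\bar X\in\mathcal B$ and $V^{-1}-\bar S\in\mathcal A$. Both spaces are closed under taking parts of a given weight. Consequently,

$$\langle V_{[w]},(V^{-1})_{[w]}\rangle=0\qquad(0<w<2\rho).$$

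Suppose that an exponent $a\in(0,1)$ is not the midpoint of two distinct exponents. For $w=2\rho a$, the two parts above are then the principal blocks indexed by $\{i:a_i=a\}$. Both blocks are positive definite, a contradiction. ∎

It remains to bound the denominators.

**Lemma 2.3.** *A mediated set with $k$ interior elements has a common denominator at most $2^k$.*

**Proof.** The midpoint relations say that the vector $a$ of interior elements solves $Ga=c$. Here $G$ and $c$ are integral, the diagonal entries of $G$ equal $2$, and its other entries are nonpositive. By strict concavity, the positive vector with entries $v_i=a_i(1-a_i)$ satisfies $Gv>0$.

A step of Gaussian elimination preserves the sign pattern and the inequality $Gv>0$ on the remaining indices, and it does not increase any diagonal entry. All pivots thus lie in $(0,2]$, so $0<\det G\le2^k$. Cramer's rule completes the proof. ∎

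**Theorem 2.1.** *Let Assumptions 1 and 2 hold, and let $d$ be the defect.*

*(a) If the problem belongs to $\mathcal C(\alpha,\beta)$, where $\alpha,\beta\in(0,\frac12]$ satisfy (1.6), then it belongs to $\mathcal C(\frac12,\frac12)$ and $e_{\rm lim}=O(\mu^{1/2})$. This applies whenever $e_{\rm set}=o(\mu^{1/3})$.*

*(b) If the problem belongs to $\mathcal C(\frac13,\frac13)$ and $d\ge2$, then $e_{\rm lim}=O(\mu^\delta)$ with $\delta=\frac43\,2^{-d}$.*

*(c) In all cases, $e_{\rm lim}=O(\mu^\delta)$ with $\delta=2^{-d}$.*

**Proof.** Part (c) follows from the three lemmas. For the other parts we may assume $d\ge1$. Let $a$ and $a'$ be the smallest and largest interior elements of $F$. Their midpoint relations must involve $0$ and $1$, respectively, so

$$2a\in F,\qquad2a'-1\in F.\tag{2.2}$$

For (a), reflecting $F$ about $\frac12$ allows us to assume $\alpha\ge\beta$. Then $2a\ge2\alpha>1-\beta\ge a'$, which forces $a=\frac12$. Next, $2a'-1\le1-2\beta<\frac12=a$, which forces $a'=\frac12$. Lemma 2.2 applies with $\rho=2$. If $e_{\rm set}=o(\mu^{1/3})$, then $a>\frac13$ and $a'<\frac23$, so the hypothesis holds for some $\alpha=\beta>\frac13$.

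For (b), relation (2.2) leaves two possibilities. Either $a=a'=\frac12$, and we take $\rho=2$, or $a=\frac13$ and $a'=\frac23$. In the second case, an element of $F\cap(\frac13,\frac23)$ whose midpoint relation involves $0$ or $1$ must equal $\frac12$, which is also the midpoint of $\frac13$ and $\frac23$. Hence $\{3f-1:f\in F\cap[\frac13,\frac23]\}$ is mediated, with at most $d-2$ interior elements. Lemma 2.3 allows $\rho\le3\cdot2^{d-2}$. ∎

## 3. Construction of problems with slow drift

Our examples have the form

$$\text{minimize }\tau\quad\text{subject to}\quad X(v)\succeq0,\tag{3.1}$$

where $X(v)$ is affine and each variable occurs by itself as some entry. The variable $\tau$ is the last diagonal entry and occurs nowhere else. Expressing the remaining entries in terms of those that carry the variables puts (3.1) in the form (1.1), with $C=\operatorname{diag}(0,\dots,0,1)$ and with Assumption 1 satisfied.

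We estimate the path by comparing it with feasible points. The same principle underlies the tropical central path of Allamigeon, Benchimol, Gaubert and Joswig [1].

**Lemma 3.1.** *Suppose that (3.1) is strictly feasible and that its feasible points with $\tau=0$ form a nonempty bounded set. Then Assumption 2 holds, $\tau(\mu)\le n\mu$, and $X'\preceq(n+1)X(\mu)$ for every feasible $X'$ with objective value at most $\mu$. On the path, the last diagonal entry of $S(\mu)$ is $1$, and $\ln\det X(v)$ is stationary in every variable other than $\tau$.*

**Proof.** Boundedness excludes a nonzero $Z\in L$ with $Z\succeq0$ and $\langle C,Z\rangle\le0$. By separation, $C+L^\perp$ contains a positive definite matrix. The two inequalities follow from (1.7) with $S'=C$, where for the first we take $X'$ optimal. The remaining assertions express $S(\mu)-C\perp L$. ∎

Let $0=a_0<a_1<\dots<a_d<a_{d+1}=1$ be a mediated set with $d\ge2$. For $i=1,\dots,d$, fix indices $j(i)<i<k(i)$ with $a_{j(i)}+a_{k(i)}=2a_i$. These pairs are distinct. Define a symmetric matrix $Y$, indexed by $0,\dots,d+1$, as follows.

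- Its diagonal is $x_0,\dots,x_{d+1}$.
- Position $(j(1),k(1))$ holds $x_1+x_2$.
- Position $(j(i),k(i))$ holds $x_i$, for $i=2,\dots,d$.
- The other entries in the last row and column are free variables, and all remaining entries are zero.

The problem is

$$\text{minimize }\tau=x_{d+1}\quad\text{subject to}\quad X=\operatorname{diag}(1-x_0,Y)\succeq0.\tag{3.2}$$

Placing diagonal entries in off-diagonal positions is a familiar device [8, 15]. The drift comes from the sum $x_1+x_2$. The example in Section 1.2 corresponds to the set $\{0,\frac13,\frac12,\frac23,1\}$.

**Lemma 3.2.** *Problem (3.2) satisfies Assumptions 1 and 2, has order $d+3$ and defect $d$, and its optimal set is a segment. With $\delta=a_2-a_1$,*

$$\operatorname{dist}(X(\mu),\mathcal P^*)=O(\mu^{a_1}),\qquad\|S(\mu)-\bar S\|=O(\mu^{1-a_d}),$$

$$\|X_{11}(\mu)-\bar X_{11}\|=\Theta(\mu^\delta),\qquad\|M(\mu)-M_0\|=\Theta(\mu^\delta).$$

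**Proof.** We first find the orders of the variables, then the distances to the optimal sets, and finally an exact equation for $x_0$.

Every feasible point satisfies $x_i\ge0$, $x_0\le1$ and $x_i^2\le x_{j(i)}x_{k(i)}$ for $1\le i\le d$. For $s>\tau$, put $r_i=x_i/s^{a_i}$. Then $r_0,r_{d+1}\le1$ and $r_i^2\le r_{j(i)}r_{k(i)}$. If the largest $r_i$ exceeded $1$, the least index attaining it would violate this inequality. Letting $s\downarrow\tau$ gives

$$x_i\le\tau^{a_i}\qquad(1\le i\le d+1).\tag{3.3}$$

The feasible points with $\tau=0$ therefore form the segment $0\le x_0\le1$, with all other variables zero.

Next, set the free entries to zero and take $x_i=\frac12\epsilon^{a_i(1-a_i)}\mu^{a_i}$. Then

$$x_i/\sqrt{x_{j(i)}x_{k(i)}}=\epsilon^{(a_i-a_{j(i)})^2}.$$

Fix $\epsilon>0$ so that these ratios are at most $1/(4d)$. For small $\mu$ we have $x_2\le x_1$, and diagonal dominance after scaling gives $Y\succeq\frac12\operatorname{diag}(x_i)$. Lemma 3.1 now shows that $X(\mu)\succeq c\operatorname{diag}(1,\mu^{a_0},\dots,\mu^{a_{d+1}})$ for some $c>0$.

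Write $Y^{-1}=(t_{ij})$. Using also (3.3) and $t_{ii}\ge1/x_i$, we find on the path

$$x_i=\Theta(\mu^{a_i}),\qquad t_{ii}=\Theta(\mu^{-a_i}),\qquad1-x_0=\Theta(1).\tag{3.4}$$

Thus $\bar X$ has rank two, $\bar S=C$, and the defect is $d$. The free entries are $O(\mu^{1/2})$ by semidefiniteness. Since $a_1\le\frac12$, the primal distance bound follows.

Stationarity in $x_0,\dots,x_d$ gives

$$t_{00}=\frac1{1-x_0},\qquad2t_{j(i)k(i)}=-t_{ii}\ \ (i\ne2),\qquad2t_{j(2)k(2)}=t_{11}-t_{22}.\tag{3.5}$$

In addition, $Y^{-1}$ vanishes at the free positions. By (3.4), the off-diagonal entries in the last row of $S(\mu)$ are therefore $O(\mu^{1-a_d})$. Semidefiniteness gives the same bound outside the last row and column. This proves the dual estimate.

Now let $B=\operatorname{diag}(1-a_i)$, and let $E$ have ones in positions $(j(1),k(1))$ and $(k(1),j(1))$ and zeros elsewhere. The matrix

$$\dot Y=\tfrac12(BY+YB)-\delta x_2E$$

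has the pattern prescribed for $Y$, with diagonal $\dot x_i=(1-a_i)x_i$. Indeed, its entry in position $(j(1),k(1))$ is $(1-a_1)(x_1+x_2)-\delta x_2=\dot x_1+\dot x_2$, and the other positions follow from the midpoint relations.

Since $\dot x_{d+1}=0$, the derivative of $\ln\det X$ in this direction vanishes. With (3.5), this reads

$$q:=\frac{x_0}{1-x_0}=\langle Y^{-1},\dot Y\rangle=\operatorname{trace}B+\delta\,x_2t_{11}.\tag{3.6}$$

By (3.4), $q-\operatorname{trace}B=\Theta(\mu^\delta)$. Finally, $X_{11}=\operatorname{diag}(1-x_0,x_0)$, and (1.4) and (3.5) give

$$x_0=\frac q{q+1},\qquad M(\mu)=\operatorname{diag}\Big(0,\ \frac{q(q-1)}{q+1}\Big).$$

Both scalar functions of $q$ have positive derivative at $\operatorname{trace}B>1$. ∎

The distances to the optimal sets depend on the extreme interior exponents, whereas the drift depends on the gap $a_2-a_1$. We can shrink this gap without moving the extremes.

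**Theorem 3.1.** *Let $\alpha,\beta\in(0,\frac12]$ be rationals that violate (1.6). There are constants $d_0$ and $\gamma>0$ with the following property. For every $d\ge d_0$, some problem of order $d+3$ and defect $d$ satisfies Assumptions 1 and 2 and*

$$\operatorname{dist}(X(\mu),\mathcal P^*)=O(\mu^\alpha),\qquad\operatorname{dist}(S(\mu),\mathcal D^*)=O(\mu^\beta),$$

*so that it belongs to $\mathcal C(\alpha,\beta)$, while*

$$\|X_{11}(\mu)-\bar X_{11}\|=\Theta(\mu^{\gamma2^{-d}}),\qquad\|M(\mu)-M_0\|=\Theta(\mu^{\gamma2^{-d}}).$$

*One may take $(d_0,\gamma)=(2,1)$ if $\min\{\alpha,\beta\}\le\frac14$, and $(d_0,\gamma)=(2,\frac43)$ if $\alpha=\beta=\frac13$. In these two cases no smaller $\gamma$ is possible.*

**Proof.** We first choose a mediated set with $d_0\ge2$ interior elements, all in $[\alpha,1-\beta]$. If $\beta\le\frac14$, take the interior elements $\frac12,\frac34$. If instead $\alpha\le\frac14$, take $\frac14,\frac12$.

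In the remaining case, $2\alpha\le1-\beta$ and $1-2\beta\ge\alpha$. Let $N$ be the least common denominator of $\alpha$ and $\beta$, and take all multiples of $1/N$ in $[\alpha,1-\beta]$. Then $\alpha$ is the midpoint of $0$ and $2\alpha$, and $1-\beta$ is the midpoint of $1-2\beta$ and $1$. Every other interior element is the midpoint of its neighbors.

Let $a<a'$ be the two smallest interior elements, and add the points $a+2^{-j}(a'-a)$ for $j=1,\dots,d-d_0$. The enlarged set is mediated, has $d$ interior elements, and has $a_2-a_1=2^{d_0-d}(a'-a)$. Lemma 3.2 gives the result with $\gamma=2^{d_0}(a'-a)$. In the two special cases, $d_0=2$ and $a'-a$ equals $\frac14$ or $\frac13$. Optimality follows from Theorem 2.1. ∎

**Remark.** The exponent $2^{-d}$ does not require a large singularity degree, that is, a large number of facial reduction steps for the optimal set [15]. For $\beta\le\frac14$, we may use the pairs $(0,d+1)$ for $i=1$ and $(1,i+1)$ for $i\ge2$.

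In the primal, the objective removes the last row, leaving $x_1+x_2=x_d=0$. The middle blocks then form a linear space with no nonzero semidefinite member, since $x_1=0$ forces row $1$ of that block to vanish. Some positive definite matrix is orthogonal to this space, so a second step completes the reduction.

In the dual, $\bar X$ removes the rows of the first block. The dual constraint for $x_1$ then makes the diagonal entry of row $1$ zero, and a second step removes that row. The constraints for $x_2,\dots,x_d$ now make the other middle diagonal entries zero, and a third step finishes. The singularity degrees are thus at most two and three.

## 4. The cube-root threshold with controlled constants

The preceding results leave open whether the drift can be large, since (3.6) contains the small factor $\delta$. They also say nothing about the constants in Theorem 2.1(a). We now address both points.

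Give block $(i,j)$ of the partition (1.3) the degree $i+j-2$. Let $\Pi_\ell$ be the projection that keeps the blocks of degree $\ell$, and define $\Pi_{>\ell}$ and $\Pi_{<\ell}$ similarly.

**Definition 4.1.** *Let $\Gamma\ge\max\{2,n\}$. A problem is $(\theta,\Gamma)$-conditioned if*

1. *$e_{\rm set}(\mu)\le\Gamma\mu^\theta$ for all $0<\mu\le1$;*
2. *the eigenvalues of $\bar X_{11}$ and $\bar S_{33}$ lie in $[1/\Gamma,\Gamma]$;*
3. *$\operatorname{dist}(Y,L\cap\ker\Pi_{>\ell})\le\Gamma\|\Pi_{>\ell}Y\|$ for all $Y\in L$ and all $\ell$.*

Conditions 2 and 3 hold for every problem once $\Gamma$ is large enough. Condition 3 says that the sine of the Friedrichs angle between $L$ and $\ker\Pi_{>\ell}$ is at least $1/\Gamma$. This angle is unchanged when both subspaces are replaced by their orthogonal complements; see Deutsch [5]. Hence the same inequality holds with $L^\perp$ and $\Pi_{<\ell}$ in place of $L$ and $\Pi_{>\ell}$.

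**Theorem 4.1.** *There is an absolute constant $K$ with the following property. If Assumptions 1 and 2 hold and the problem is $(\frac13+\eta,\Gamma)$-conditioned with $0<\eta\le\frac16$, then*

$$e_{\rm lim}(\mu)\le\Gamma^{K/\eta}\mu^{1/4}\qquad(0<\mu\le1).$$

**Proof.** Put $L_\ell=\Pi_\ell(L\cap\ker\Pi_{>\ell})$ and $N_\ell=\Pi_\ell(L^\perp\cap\ker\Pi_{<\ell})$. Matrices from these two intersections are orthogonal and overlap only in degree $\ell$, so $L_\ell\perp N_\ell$. For $Y\in L$ and $Z\in L^\perp$,

$$\operatorname{dist}(\Pi_\ell Y,L_\ell)\le\Gamma\|\Pi_{>\ell}Y\|,\qquad\operatorname{dist}(\Pi_\ell Z,N_\ell)\le\Gamma\|\Pi_{<\ell}Z\|.\tag{4.1}$$

Write $f\lesssim g$ when $f\le\Gamma^cg$ for an absolute constant $c$. Conditions 1 and 2, with (1.8), give $\|X(\mu)\|,\|S(\mu)\|\lesssim1$. Applying (1.7) to $(\bar X,\bar S)$ gives $\|X_{33}\|,\|S_{11}\|\lesssim\mu$. Semidefiniteness then yields

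$$\|X_{13}\|,\|S_{13}\|\lesssim\mu^{1/2},\qquad\|X_{23}\|,\|S_{12}\|\lesssim\mu^{2/3+\eta/2},$$

$$S_{22}\succeq\mu X_{22}^{-1}\succeq\Gamma^{-1}\mu^{2/3-\eta}I.$$

We first improve the bounds on the middle blocks. By (4.1), applied to $S(\nu)-\bar S$, some $Z\in N_2$ satisfies $\|Z-\Pi_2S(\nu)\|\lesssim\nu^{2/3+\eta/2}$. Take $\nu=\Gamma^{-c'/\eta}$ with a large absolute constant $c'$. The error is then at most half the lower bound on $S_{22}(\nu)$, so $Z_{22}\succeq\nu I/(2\Gamma)$ and $\|Z\|\lesssim1$.

For any $\mu\le1$, (4.1) also gives $\operatorname{dist}(\Pi_2X(\mu),L_2)\lesssim\mu^{1/2}$. Therefore

$$|\langle X_{22},Z_{22}\rangle+2\langle X_{13},Z_{13}\rangle|\lesssim\mu^{1/2},$$

and $\operatorname{trace}X_{22}\lesssim\mu^{1/2}/\nu$. Exchanging primal and dual gives the same bound for $S_{22}$.

From now on, let $\lesssim$ allow factors $\Gamma^{c/\eta}$. Put $t=\mu^{1/4}$, $D=\operatorname{diag}(I,tI,t^2I)$, $\tilde X=D^{-1}XD^{-1}$ and $\tilde S=DSD/\mu=\tilde X^{-1}$. The bounds on the diagonal blocks imply $\|\Pi_\ell X\|\lesssim t^\ell$ and $\|\Pi_\ell S\|\lesssim t^{4-\ell}$. Thus $\|\tilde X\|,\|\tilde S\|\lesssim1$, and (4.1) gives

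$$\operatorname{dist}\Big(\tilde X-\bar X,\bigoplus_\ell L_\ell\Big)\lesssim t,\qquad\operatorname{dist}\Big(\tilde S-\bar S,\bigoplus_\ell N_\ell\Big)\lesssim t.$$

For $0<\mu'\le\mu$, let $\Delta=\tilde X(\mu)-\tilde X(\mu')$ and $\Delta'=\tilde S(\mu)-\tilde S(\mu')=-\tilde S(\mu)\Delta\tilde S(\mu')$. The two direct sums are orthogonal, so

$$\|\Delta\|^2\lesssim\|\tilde S(\mu)^{1/2}\Delta\tilde S(\mu')^{1/2}\|^2=-\langle\Delta,\Delta'\rangle\lesssim t\|\Delta\|+t^2.$$

Hence $\|\Delta\|,\|\Delta'\|\lesssim t$. Letting $\mu'\to0$ bounds the errors in $X_{11}=\tilde X_{11}$, $S_{33}=\tilde S_{33}$ and $M=\tilde X_{11}\tilde S_{11}\tilde X_{11}-\tilde X_{11}$. All other blocks of $X$ and $S$ have norm $\lesssim t$. ∎

At $\eta=0$, the conclusion fails even though $\Gamma$ is polynomial in $n$. The example repeats constraints to increase their weight, as Deza, Nematollahi, Peyghami and Terlaky [6] do in linear programming.

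**Theorem 4.2.** *Let $k,r$ be positive integers and $n=2k+4r^2+r+8$. There is a $(\frac13,2n^6)$-conditioned problem of order $n$ that satisfies Assumptions 1 and 2 and has integer data bounded by $2n^4$. Its primal optimal set is a segment parameterized by a diagonal entry $u\in[0,1]$, and*

$$u(\mu)\le\frac2r\quad\text{for}\quad8^{-2^k}\le\mu\le1,\qquad\text{whereas}\qquad\lim_{\mu\to0^+}u(\mu)\ge1-\frac1r.$$

**Proof.** Use the form (3.1) with variables $u,w,z,g,h,y_1,\dots,y_k,\tau$, and write $y_0=g$. The matrix $X$ is block diagonal, with blocks

$$(1-u)I_r,\qquad(z+n^4y_1)I_{4r^2},\qquad\begin{pmatrix}u&w\\w&h\end{pmatrix},\qquad\begin{pmatrix}w&z\\z&y_k\end{pmatrix},$$

$$\begin{pmatrix}y_{j-1}&y_j\\y_j&h\end{pmatrix}\ \ (j=1,\dots,k),\qquad\begin{pmatrix}1&g\\g&h\end{pmatrix},\qquad\begin{pmatrix}g&h\\h&\tau\end{pmatrix}.$$

Multiplying the equations between entries by two gives integer data of the stated size.

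*Orders of the variables.* Put $c_j=(2-2^{-j})/3$. The last two blocks imply $g\le\tau^{1/3}$ and $h\le\tau^{2/3}$. The other blocks then give $w\le\tau^{1/3}$, $y_j\le\tau^{c_j}$ and $z^2\le wy_k$. In particular, the optimal set is the claimed segment.

For $\mu\le1$, let $X'$ be the point with

$$\tau=\mu,\quad g=\tfrac12\mu^{1/3},\quad h=\tfrac12\mu^{2/3},\quad y_j=\tfrac14\mu^{c_j}\ (j\ge1),\quad u=\tfrac12,\quad w=\tfrac14\mu^{1/3},\quad z=0.$$

In each $2\times2$ block, the squared off-diagonal entry is at most half the product of the diagonal entries. Hence $X'\succeq\frac14J$, where $J$ is the diagonal part of $X'$. Lemma 3.1 applies and gives $X(\mu)\succeq J/(5n)$. On the path, for $\mu\le1$, we obtain

$$\frac{\mu^{1/3}}{20n}\le w\le n\mu^{1/3},\qquad\frac{\mu^{c_j}}{20n}\le y_j\le n\mu^{c_j},\qquad\frac hg\le10n^2\mu^{1/3}.\tag{4.2}$$

Moreover, every variable other than $u$ has absolute value at most $n\mu^{1/3}$.

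*Motion of $u$.* Stationarity in $z$ shows that $z>0$. Put $\phi=z/(z+n^4y_1)\in(0,1)$. Stationarity in $z$, $w$ and $u$ gives, in turn,

$$\frac{z^2}{wy_k-z^2}=2r^2\phi,\qquad\frac{w^2}{uh-w^2}=\frac12+r^2\phi,\qquad\frac{ru}{1-u}=\frac32+r^2\phi.\tag{4.3}$$

Eliminating $z$ from the first equation yields

$$\frac{\phi(1+2r^2\phi)}{2r^2(1-\phi)^2}=R:=\frac{wy_k}{n^8y_1^2}.$$

By (4.2), $R=\Theta(\mu^{-2^{-k}/3})$ and $R\le400\,n^{-4}\mu^{-2^{-k}/3}$.

As $\mu\to0^+$, we get $R\to\infty$ and so $\phi\to1$. The limit $\bar u$ satisfies $\bar u/(1-\bar u)=r+3/(2r)$, whence $\bar u\ge1-1/r$.

For $8^{-2^k}\le\mu\le1$, we instead have $R\le800/n^4$. Since $\phi\le2r^2R$, $4r^2\le n$ and $n\ge15$,

$$r^2\phi\le2r^4R\le100/n^2\le\tfrac12.$$

Then (4.3) gives $u\le2/r$.

*Conditioning.* The matrix $X$ has at most $2n$ nonzero entries. Changing each variable by at most $\epsilon$ therefore changes $X$ by at most $2n^4\sqrt{2n}\,\epsilon\le n^5\epsilon$. Setting all variables except $u$ to zero gives $\operatorname{dist}(X(\mu),\mathcal P^*)\le n^6\mu^{1/3}$.

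From $S(\mu)\preceq5n\mu J^{-1}$, every diagonal entry of $S(\mu)$ except the last is at most $20n\mu^{1/3}$. The last equals $1$, and the only other nonzero entry in its row is $-h/g$. Thus $\|S(\mu)-C\|\le35n^2\mu^{1/3}$. This proves condition 1 of Definition 4.1 and shows that $\bar S=C$.

The eigenvalues of $\bar X_{11}$ are $1$, $\bar u$ and $1-\bar u$, all in $[1/n,1]$. This gives condition 2.

Finally, each variable occurs by itself in an entry whose degree is maximal among the entries containing it. Given $Y\in L$, set to zero all variables that occur in degrees above $\ell$. Each of them has absolute value at most $\|\Pi_{>\ell}Y\|$, so condition 3 holds with the constant $n^5$. ∎

For example, take $r=20$. After $3\cdot2^k=2^{n/2-O(1)}$ halvings of $\mu$, starting from $\mu=1$, the path is doubly exponentially close to the optimal set and still has $u\le0.1$. Its limit has $u\ge0.95$. For a $(\frac13+\eta,2n^6)$-conditioned problem, Theorem 4.1 shows that $O(\eta^{-1}\log n)$ halvings suffice to locate the limit to any fixed accuracy.

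## 5. Summary and discussion

The correction in the limit problem (1.5) always converges, but fast approach to the optimal set does not in general make it converge fast. Condition (1.6) identifies the rational decay exponents in $(0,\frac12]$ for which it does. With equal primal and dual exponents, the threshold is $\frac13$. Above the threshold, the square-root rate of [4] is automatic. At the threshold, the worst exponent for defect $d\ge2$ is $\frac43\,2^{-d}$, and the path can cross nearly all of the optimal set at a doubly exponentially small value of $\mu$. The problem in Theorem 4.2 splits into blocks of order at most two, so this behavior also occurs in second-order cone programming.

Two quantitative questions remain. For the pairs in Theorem 3.1 outside the two special cases, we have determined the worst exponent only up to a factor depending on $\alpha$ and $\beta$. Also, Theorem 4.1 controls the constant for the rate $\mu^{1/4}$, and we have not proved a comparable bound for the asymptotic rate $\mu^{1/2}$.
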